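\documentclass[12pt,a4paper]{article}
\usepackage[left=30mm,top=20mm,right=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\pp}{\mathscr{P}}
\newcommand{\rd}{{\mathbb{R}^d}}
\newcommand{\hm}{{\hat m}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\oall}{\mathsf{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{Dimension and entropy of attracting sets\\ of the controlled non-local continuity equation}
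\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider continuity equations on $\rd$ whose controlled vector field is Lipschitz in the position and in the measure. Suppose that a sampled feedback keeps a measure $\hm$ Lyapunov stable and attracts Wasserstein balls uniformly to a closed set. We find how small this set can be, over all such systems and feedbacks. If $\hm$ consists of $n$ atoms, the least Hausdorff dimension is $2(n-1)$. If $\hm$ has infinite support, the dimension is infinite. Now let $d\ge2$, let $\hm$ have a density between two positive constants on a convex body, and allow perturbations of size $R$ to grow to $O(R^\gamma)$, where $0<\gamma<1$. Then the least $\eps$-entropy is $(\log\frac1\eps)^{1/(1-\gamma)+o(1)}$. With a continuous feedback, the entropy is at least $c/\eps$ for every target other than a Dirac mass.
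\end{abstract}

\section{Introduction}

Consider the controlled non-local continuity equation
\[
\partial_t m_t+\div\big(f(x,m_t,u)m_t\big)=0,
\]
where $f$ is Lipschitz in $x$ and $m$, together with a target probability measure $\hm$. Suppose that a feedback keeps $\hm$ stable and drives each ball of the Wasserstein space uniformly towards a closed set $\cA$. We ask how small $\cA$ can be.

Such equations model crowds, swarms and opinions (see the references in~\cite{PR,Volkov}). There $\hm$ is the desired formation, and $\cA$ contains every formation in which the population may end up after a perturbation.

In finite dimensions, Clarke, Ledyaev, Sontag and Subbotin~\cite{CLSS} stabilized every asymptotically controllable system by a sampled, possibly discontinuous, feedback. Volkov~\cite{Volkov} carried their approach to the Wasserstein space. Theorem~6.4 of that paper derives stabilization with $\cA=\{\hm\}$ from a control-Lyapunov pair, and it is stated for an arbitrary target. On the other hand, a Lipschitz flow can neither split an atom nor change its mass. Pogodaev and Rossi~\cite[Example~4.8]{PR} used this fact to show that no ball around the uniform measure on an interval can be stabilized; see~\cite{FNC} for the same obstruction in approximation theory. Their example is the closest predecessor of our results. It excludes $\cA=\{\hm\}$, but leaves open whether $\cA$ can be a curve or some other finite-dimensional family. We know of no earlier estimate of the size of $\cA$.

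We measure this size by the Hausdorff dimension $\dim_H\cA$ and by the Kolmogorov entropy $H_\eps(\cA)$. The latter turns out to depend on the \emph{overshoot} $M(R)$, the radius of a ball around $\hm$ that contains all trajectories starting within distance $R$ of $\hm$. Our results are as follows.

\begin{enumerate}
\item If the support of $\hm$ has at least $n$ points, then $\dim_H\cA\ge2(n-1)$. For every target with exactly $n$ support points this value is attained (Theorems~\ref{thm:dim} and~\ref{thm:atoms}). Thus the conclusion of~\cite[Theorem~6.4]{Volkov} can hold only for a Dirac mass. For a target with infinite support it still fails if $\{\hm\}$ is enlarged to any closed set of finite Hausdorff dimension.

\item Let $d\ge2$, let $\hm$ have a density between two positive constants on a convex body, and let $0<\gamma<1$. Under the constraint $M(R)=O(R^\gamma)$ as $R\to0$, the least possible entropy is
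\[
H_\eps(\cA)=\Big(\log\frac1\eps\Big)^{\frac1{1-\gamma}+o(1)}
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). The exponent does not depend on $d$. If instead $\gamma=1$ or $d=1$, the entropy is at least a power of $1/\eps$.

\item If the feedback is continuous and $\hm$ is not a Dirac mass, then $H_\eps(\cA)\ge c/\eps$, whatever the overshoot (Theorem~\ref{thm:cont}). This order is attained for targets supported on a segment. So in the situation of item~2, discontinuity reduces the entropy from a power of $1/\eps$ to a power of its logarithm.
\end{enumerate}

The lower bounds hold for every system that satisfies the assumptions of~\cite{Volkov}. The examples in items 1 and 2 use one such system, in which the control ranges over a compact set of Lipschitz vector fields.

The exponent in item~2 has a simple informal explanation. A measure at distance $R$ from $\hm$ may consist of $N\approx R^{-d}$ atoms. The only way to change their masses is to merge them in the limit, and the overshoot permits groups of about $b=N^{1-\gamma}$ atoms. A good choice of groups makes the masses of most groups agree in roughly $b$ binary digits, and in general no more is possible. Hence the $N^\gamma$ resulting masses are visible as free parameters at resolution $\eps$ when $b\lesssim\log\frac1\eps$.

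Section~\ref{sec:pre} fixes the notation and defines stabilization modulo a set.

Sections~\ref{sec:lower} and~\ref{sec:cont} contain the lower bounds. For arbitrary feedbacks they come from counting the ways to merge atoms, and for continuous ones from a fixed point theorem.

Section~\ref{sec:syn} converts open-loop steering into a global feedback and treats finitely supported targets.

Section~\ref{sec:merge} explains which atoms to merge and how to bring them together without moving far from $\hm$. The groups are chosen with the sunflower theorem~\cite{ALWZ,BCW}, following an idea of Erd\H{o}s and S\'ark\"ozy~\cite{ES}.

Section~\ref{sec:upper} combines these tools to construct a set with the optimal entropy exponent.

\section{Preliminaries}\label{sec:pre}
\subsection{General notions}

\begin{itemize}
\item $\pp_2(\rd)$ is the space of probability measures with finite second moment, with the Wasserstein distance $W_2$. The symbol $\pp(Y)$ denotes the probability measures supported in $Y$, and $g\sharp m$ is the image of $m$ under $g$.
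\item $\ball_R(m)$ and $\oall_R(m)$ are the closed and open balls in $\pp_2(\rd)$.
\item $\hm\in\pp_2(\rd)$ is the target, and $W(m)\triangleq W_2(m,\hm)$.
\item $H_\eps(\cA)$ is the logarithm of the least number of closed balls of radius $\eps$ that cover $\cA$. We always write $\ell\triangleq\log\frac1\eps$.
\item For a probability vector $w=(w_1,\dots,w_N)$ and $x\in(\rd)^N$, we put $\mu_{w,x}\triangleq\sum_iw_i\delta_{x_i}$. The points $x_i$ may coincide.
\item $c$ and $C$ are positive constants that may change from line to line. They never depend on $\eps$, on the number of atoms when it varies, or on the scale index $j$ used in Section~\ref{sec:upper}.
\end{itemize}

We need two elementary inequalities. If $\mu$ and $\nu$ are supported in one set of diameter $D$, then leaving their common mass in place gives
\begin{equation}\label{eq:tv}
W_2^2(\mu,\nu)\le D^2\|\mu-\nu\|_{TV}.
\end{equation}
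If $E$ is a Borel set and $\dist(\supp\nu,\partial E)\ge\eta$, then for every $\mu$
\begin{equation}\label{eq:wall}
\eta^2\,|\mu(E)-\nu(E)|\le W_2^2(\mu,\nu).
\end{equation}
Indeed, any mass of $\nu$ that enters or leaves $E$ travels a distance of at least $\eta$.

\subsection{Non-local continuity equation}

We work in the setting of~\cite{Volkov}. The system is
\begin{equation}\label{eq:sys}
\partial_t m_t+\div\big(f(x,m_t,u)m_t\big)=0,\qquad m_0=m_*,\qquad u\in U.
\end{equation}

\begin{ass}\label{ass}
The space $U$ is sequentially compact, $f$ is continuous in $u$, and for some constant $C_0$
\[
|f(x,\mu,u)-f(y,\nu,u)|\le C_0\big(|x-y|+W_2(\mu,\nu)\big).
\]
\end{ass}

A \emph{feedback} is any map $k:\pp_2(\rd)\to U$. Given a partition $\theta$ with nodes $0=t_0<t_1<\cdots$ and $t_i\to\infty$, the \emph{$\theta$-trajectory} solves~\eqref{eq:sys} with $u=k(m_{t_i})$ on $[t_i,t_{i+1}]$. It has the form $m_t=X_t\sharp m_*$, where $X_t$ is the flow of $\dot x=f(x,m_t,u)$; see~\cite[Proposition~8.1.8]{AGS}. The map $X_t$ is $e^{C_0t}$-Lipschitz, and it is increasing if $d=1$.

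\begin{dfn}\label{dfn:stab}
Let $\cA\subset\pp_2(\rd)$ be closed, and let $M:(0,\infty)\to(0,\infty)$ satisfy $M(R)\to0$ as $R\to0$. A feedback \emph{s-stabilizes $\hm$ modulo $\cA$ with overshoot $M$} if, for all $0<r<R$, there are $\delta,T>0$ with the following property. For every $m_*\in\ball_R(\hm)$ and every partition $\theta$ whose steps are at most $\delta$ and bounded away from zero, the $\theta$-trajectory satisfies
\begin{enumerate}
\item $\dist(m_t,\cA)\le r$ for all $t\ge T$;
\item $W(m_t)\le M(R)$ for all $t\ge0$.
\end{enumerate}
\end{dfn}

For $\cA=\{\hm\}$ this is~\cite[Definition~6.1]{Volkov}. Stability is required of $\hm$ only; the set $\cA$ need not be stable or invariant. Our lower bounds use the definition only for small $R$, so they apply to local stabilization as well.

\subsection{Regular targets}

\begin{dfn}
The measure $\hm$ is \emph{regular} if it is supported on a convex body $\Omega\subset\rd$ and has on $\Omega$ a density between two positive constants.
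\end{dfn}

A regular measure is the image of the Lebesgue measure under a $\frac1d$-H\"older curve $\Gamma:[0,1]\to\Omega$. For the uniform measure on a cube one takes the Peano curve~\cite{Milne}. In general, compose it with a bi-Lipschitz map of the cube onto $\Omega$. This gives a curve $\Gamma_0$ with $\hm=g\cdot(\Gamma_0\sharp dt)$ and $c\le g\le C$. Then reparametrize $\Gamma_0$ by the inverse of $t\mapsto\int_0^tg(\Gamma_0)$.

Fix such a curve $\Gamma$. For a probability vector $w$ put
\[
\cE(w)\triangleq\Big(\sum_iw_i^{1+2/d}\Big)^{1/2},\qquad
\Lambda(w)\triangleq\sum_iw_i\,\delta_{\Gamma(w_1+\dots+w_i)}.
\]
The following estimates are of a standard kind in quantization theory (cf.~\cite{GL}).

\begin{lmm}\label{lmm:quant}
Let $\hm$ be regular, and let $w,w'$ be probability vectors of length $N$. Then
\begin{enumerate}
\item[(a)] $W(\mu_{w,x})\ge c\,\cE(w)\ge cN^{-1/d}$ for every $x\in(\rd)^N$;
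\item[(b)] $W(\Lambda(w))\le C\cE(w)$;
\item[(c)] $W_2(\Lambda(w),\Lambda(w'))\le C\|w-w'\|_1^{1/(2d)}$.
\end{enumerate}
\end{lmm}

\begin{proof}
An optimal plan gives a decomposition
\begin{equation}\label{eq:dec}
\hm=\sum_i\nu_i,\qquad\nu_i(\rd)=w_i,\qquad W(\mu_{w,x})^2=\sum_i\int|z-x_i|^2\,\nu_i(dz)
\end{equation}
with $\nu_i\ge0$. As $\hm$ has a bounded density, at least half of $\nu_i$ lies at distance at least $cw_i^{1/d}$ from $x_i$. This and Jensen's inequality give~(a).

For (b), cut $[0,1]$ into consecutive intervals of lengths $w_i$ and send the image of each interval to the image of its right endpoint.

For (c), first move each atom of $\Lambda(w)$ to the corresponding atom of $\Lambda(w')$. The distance is at most $C\|w-w'\|_1^{1/d}$. Then change the weights and use~\eqref{eq:tv}.
\end{proof}

\section{Lower bounds for arbitrary feedbacks}\label{sec:lower}

In this section and the next, Assumption~\ref{ass} holds, and $k$ s-stabilizes $\hm$ modulo $\cA$ with overshoot $M$. We start from the conservation of weights, which also underlies~\cite[Example~4.8]{PR}.

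\begin{lmm}\label{lmm:weights}
Let $w$ have positive entries and let $\mu_{w,x}\in\oall_R(\hm)$. Then $\mu_{w,y}\in\cA\cap\ball_{M(R)}(\hm)$ for some $y$. If $d=1$ and $x_1\le\dots\le x_N$, one can take $y_1\le\dots\le y_N$.
\end{lmm}

\begin{proof}
For $r<R$, follow a trajectory from $\mu_{w,x}$ up to the time $T$ of Definition~\ref{dfn:stab}, and put $y^r_i\triangleq X_T(x_i)$. The measure $\mu_{w,y^r}$ lies in $\ball_{M(R)}(\hm)$ and within $r$ of $\cA$. The points $y^r_i$ are bounded uniformly in $r$, since $w_i>0$. Let $y$ be a limit point as $r\to0$.
\end{proof}

\begin{rmk}
The results of this section persist if Definition~\ref{dfn:stab} is imposed only on a dense set of initial measures, such as smooth densities. Indeed, start from such a measure $m_*\in\ball_R(\hm)$ within $re^{-C_0T}$ of $\mu_{w,x}$, and let $X_T$ be its flow. Then $X_T\sharp\mu_{w,x}$ is within $r$ of $m_T$, and the proof of Lemma~\ref{lmm:weights} goes through.
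\end{rmk}

\begin{thm}\label{thm:dim}
If $\supp\hm$ contains at least $n$ points, then $\dim_H\cA\ge2(n-1)$. In particular, $\dim_H\cA=\infty$ if $\supp\hm$ is infinite.
\end{thm}

\begin{proof}
The measures with at least $n$ support points form an open set. Choose $R$ so that this set contains $\ball_{M(R)}(\hm)$. Finitely supported measures are dense. Hence there are $x\in(\rd)^N$ and a nonempty relatively open set $Z$ of positive probability vectors such that $\mu_{w,x}\in\oall_R(\hm)$ for $w\in Z$.

For $w\in Z$, Lemma~\ref{lmm:weights} gives a measure
\[
\nu_w=\sum_{l=1}^qp_l\delta_{z_l}\in\cA,\qquad p_l=\sum_{i\in I_l}w_i.
\]
Here the $z_l$ are distinct, $q\ge n$, and $I_1,\dots,I_q$ is a partition of $\{1,\dots,N\}$. Enclose the points $z_l$ in disjoint closed balls $E_l$ with rational centers and radii. There are countably many possible lists $(I_l,E_l)_{l\le q}$, so one list serves a set $Z'\subset Z$ of positive outer measure.

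For this list, $w\mapsto p$ is an affine map onto the hyperplane $\sum p_l=1$. Preimages of null sets under this map are null. Thus the image of $Z'$ has positive $(q-1)$-dimensional outer measure.

Apply~\eqref{eq:wall} to a slightly enlarged ball $E_l$. For $w,w'\in Z'$ this gives
\[
|p-p'|\le C\,W_2^2(\nu_w,\nu_{w'}).
\]
A cover of $\cA$ by sets of diameters $r_i$ therefore yields a cover of the image of $Z'$ by sets of diameters at most $Cr_i^2$. Hence $\sum_ir_i^{2(q-1)}\ge c$, and $\dim_H\cA\ge2(q-1)$.
\end{proof}

To estimate the entropy we have to count the partitions.

\begin{lmm}\label{lmm:count}
Let $\hm$ be regular and $M(R)=O(R^\gamma)$ as $R\to0$, where $0<\gamma\le1$. There is $c_0>0$ such that, for all large $N$, for $n\triangleq\lfloor c_0N^\gamma\rfloor$ and for all $\eps\in(0,1)$,
\[
H_\eps(\cA)\ge2n\ell-10N\log N.
\]
If $d=1$, then also $H_\eps(\cA)\ge2n\ell-12n\log N$.
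\end{lmm}

\begin{proof}
Let $x_1,\dots,x_N$ be the points $\Gamma(i/N)$, listed in nondecreasing order if $d=1$. Let $w_1,\dots,w_{N-1}$ be independent and uniformly distributed on $[N^{-1},N^{-1}+N^{-3}]$, and put $w_N\triangleq1-\sum_{i<N}w_i$. All weights are at least $1/(2N)$. By Lemma~\ref{lmm:quant}(b) and~\eqref{eq:tv}, $W(\mu_{w,x})<CN^{-1/d}$. Lemma~\ref{lmm:weights} assigns to each $w$ a measure
\[
\nu_w=\mu_{w,y(w)}\in\cA\cap\ball_h(\hm),\qquad h\triangleq CN^{-\gamma/d}\ge N^{-1}.
\]

Fix a ball of radius $\eps$ that contains one of these measures, and call that measure $\nu$. Each coordinate of the atoms of $\nu$, taken modulo $h$, leaves a gap of length at least $h/N$. So there is a grid of half-open cubes of side $h$ whose walls are at distance at least $h/(2N)$ from $\supp\nu$.

Moving the atoms of $\nu$ to the centers of their cubes gives a measure within $(1+\sqrt d)h$ of $\hm$. By Lemma~\ref{lmm:quant}(a), $\nu$ charges at least $ch^{-d}$ cubes. If $c_0$ is small, we can select $n+1\le N$ charged cubes $E_0,\dots,E_n$.

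Suppose that $\nu_w$ lies in the same ball. Put $I_l\triangleq\{i:y_i(w)\in E_l\}$. By~\eqref{eq:wall},
\begin{equation}\label{eq:event}
\Big|\sum_{i\in I_l}w_i-\nu(E_l)\Big|\le\tau\triangleq\Big(\frac{4N\eps}h\Big)^2,\qquad l=0,\dots,n.
\end{equation}
Assume first that $\tau<1/(2N)$. Then the disjoint sets $I_l$ are nonempty.

Now fix any list of disjoint nonempty sets $I_0,\dots,I_n$. At least $n$ of them avoid the index $N$. The corresponding sums are independent and have densities bounded by $N^3$. So the event~\eqref{eq:event} has probability at most $(2\tau N^3)^n$. Let $P$ be the number of possible lists. Summing over the lists and over the balls of an optimal cover of $\cA$, we obtain
\[
1\le e^{H_\eps(\cA)}\,P\,(2\tau N^3)^n.
\]
This inequality holds trivially when $\tau\ge1/(2N)$.

For $N\ge32$ we have $2\tau N^3\le N^8\eps^2$, and hence
\[
H_\eps(\cA)\ge2n\ell-8n\log N-\log P.
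\]
In general, $P\le(n+2)^N\le N^{2N}$. If $d=1$, each $I_l$ is an interval of indices, so $P\le N^{2(n+1)}\le N^{4n}$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $\hm$ be regular and $M(R)=O(R^\gamma)$ as $R\to0$, where $0<\gamma\le1$. Then the following bounds hold for all small $\eps$.
\begin{enumerate}
\item If $\gamma<1$, then $H_\eps(\cA)\ge c\,\ell^{1/(1-\gamma)}(\log\ell)^{-\gamma/(1-\gamma)}$.
\item If $\gamma=1$ or $d=1$, then $H_\eps(\cA)\ge\eps^{-c}$.
\end{enumerate}
\end{thm}

\begin{proof}
In the first case apply Lemma~\ref{lmm:count} with $N=\lfloor(a\ell/\log\ell)^{1/(1-\gamma)}\rfloor$, where $a\in(0,1)$. Then $N\log N\le\frac a{1-\gamma}N^\gamma\ell$. For a small fixed $a$ we get $H_\eps(\cA)\ge n\ell$, which is the stated bound.

In the second case the lemma gives $H_\eps(\cA)\ge n(2\ell-C\log N)$. Take $N=\lfloor e^{\ell/C}\rfloor$.
\end{proof}

\section{Lower bound for continuous feedbacks}\label{sec:cont}

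\begin{lmm}\label{lmm:flow}
Let $k$ be continuous. Fix a compact set $Q\subset\rd$, a partition and a time $T$. Then the map $m_*\mapsto X_T|_Q$ is continuous from $\pp(Q)$ to $C(Q;\rd)$.
\end{lmm}

\begin{proof}
Let $m^n_*\to m_*$ and put $e_n(t)\triangleq\max_Q|X^n_t-X_t|$. Then
\[
W_2(m^n_t,m_t)\le e_n(t)+e^{C_0t}W_2(m^n_*,m_*).
\]
Suppose that $e_n(t_i)\to0$, which is true for $i=0$. Then $u_n\triangleq k(m^n_{t_i})$ converges to $u\triangleq k(m_{t_i})$. The functions $f(\cdot,\cdot,u_n)$ are equi-Lipschitz and converge pointwise to $f(\cdot,\cdot,u)$. So they converge uniformly on the compact set of pairs $(X_t(x),m_t)$ with $x\in Q$ and $t\in[t_i,t_{i+1}]$. On this time interval,
\[
e_n(t)\le o(1)+2C_0\int_{t_i}^te_n(t')\,dt'.
\]
Gr\"onwall's lemma and induction on $i$ finish the proof.
\end{proof}

We shall use the Kakutani--Fan--Glicksberg theorem~\cite{Gl}. It concerns set-valued self-maps of a nonempty compact convex set in a Hausdorff locally convex space. Such a map has a fixed point if its graph is closed and its values are nonempty and convex.

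\begin{thm}\label{thm:cont}
If $k$ is continuous and $\hm$ is not a Dirac mass, then $H_\eps(\cA)\ge c/\eps$ for all small $\eps$.
\end{thm}

\begin{proof}
Put $\sigma\triangleq\frac12\inf_yW(\delta_y)>0$ and fix $R$ with $M(R)\le\sigma$. Fix $\mu=\sum_{i=1}^Nw_i\delta_{x_i}\in\ball_{R/2}(\hm)$ with $w_i>0$, and a closed Euclidean ball $Q$ containing all $x_i$. By~\eqref{eq:tv}, there is $\eta\in(0,1)$ such that
\[
m^\nu_*\triangleq(1-\eta)\mu+\eta\nu\in\ball_R(\hm)\qquad\text{for all }\nu\in\pp(Q).
\]

Let $\eps<R$. Take a time $T$ and a partition as in Definition~\ref{dfn:stab} with $r=\eps$. Let $X^\nu$ be the flow at time $T$ of the trajectory from $m^\nu_*$, and put
\[
g^\nu(x)\triangleq|X^\nu(x)-X^\nu(x_1)|.
\]
The measure $X^\nu\sharp m^\nu_*$ is at distance at least $\sigma$ from every Dirac mass, so $\max_Qg^\nu\ge\sigma$. Since $Q$ is connected, $g^\nu(Q)\supset[0,\sigma]$.

Let $\lambda\in\pp([0,\sigma])$ be finitely supported. The map
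\[
\nu\mapsto\{\nu'\in\pp(Q):g^\nu\sharp\nu'=\lambda\}
\]
has nonempty convex values. By Lemma~\ref{lmm:flow}, its graph is closed in the weak topology. Hence $g^\nu\sharp\nu=\lambda$ for some $\nu$.

For this $\nu$ put $m^\lambda\triangleq X^\nu\sharp m^\nu_*$ and $y^\lambda_i\triangleq X^\nu(x_i)$. Then $\dist(m^\lambda,\cA)\le\eps$. Since $W(m^\lambda)\le\sigma$, the points $y_i^\lambda$ are bounded independently of $\lambda$ and $\eps$. For every $1$-Lipschitz function $\varphi$ on $\mathbb R$,
\[
\eta\int\varphi\,d\lambda=\int\varphi(|z-y^\lambda_1|)\,m^\lambda(dz)-(1-\eta)\sum_iw_i\,\varphi(|y^\lambda_i-y^\lambda_1|).
\]
By Kantorovich duality,
\[
\eta\,W_1(\lambda,\lambda')\le W_2(m^\lambda,m^{\lambda'})+3\max_i|y^\lambda_i-y^{\lambda'}_i|.
\]
Thus the measures $\lambda$ fall into at most $e^{H_\eps(\cA)}(C/\eps)^{Nd}$ classes of $W_1$-diameter at most $7\eps/\eta$.

On the other hand, for $\omega\in\{0,1\}^q$ consider
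\[
\lambda_\omega\triangleq\frac1q\sum_{l=1}^q\delta_{\sigma(2l-\omega_l)/(2q)}.
\]
By Hoeffding's inequality, a maximal set of words at pairwise Hamming distances at least $q/4$ has at least $e^{q/8}$ elements. The corresponding measures are at $W_1$-distances at least $\sigma/(8q)$. For $q=\lfloor\sigma\eta/(60\eps)\rfloor$ they lie in different classes. Therefore $H_\eps(\cA)\ge q/8-Nd\log(C/\eps)$, and $N$ is fixed.
\end{proof}

\begin{rmk}
The order $1/\eps$ is attained whenever $\hm$ is supported on a segment $J$. Take the uncontrolled field $\pi_J-\Id$, where $\pi_J$ is the nearest-point projection onto $J$. It s-stabilizes $\hm$ modulo $\pp(J)$ with $M(R)=R$. Quantile functions identify $\pp(J)$ with a uniformly bounded set of monotone functions in $L^2(0,1)$. Such a set has entropy $O(1/\eps)$ by~\cite[Theorem~2.7.5]{VW}.
\end{rmk}

\section{Feedback synthesis}\label{sec:syn}

From now on we consider the system
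\begin{equation}\label{eq:univ}
f(x,m,u)=u(x),\qquad U\triangleq\big\{u:\rd\to\rd\ :\ \|u\|\triangleq|u(0)|+\operatorname{Lip}u\le1\big\}.
\end{equation}
Under locally uniform convergence, $U$ is compact and metrizable, and $\|\cdot\|$ is lower semicontinuous. Assumption~\ref{ass} holds with $C_0=1$.

A \emph{program} is a finite, possibly empty, sequence $P=(u_1,\dots,u_q)$ in $U$. Each $u_i$ acts for one unit of time, and $m^P_t$, $t\in[0,q]$, is the resulting trajectory from $m$. The map $m\mapsto m^P_t$ is $e^q$-Lipschitz. By dominated convergence, $m^P_t$ is continuous in $(P,t)\in U^q\times[0,q]$. After a change of time, any Lipschitz field acting for a finite time is a program.

\begin{dfn}
Let $D\subset\pp_2(\rd)$ be open. We say that $m$ \emph{can be steered to $\nu$ inside $D$} if there are programs whose trajectories from $m$ stay in $D$ and end arbitrarily close to $\nu$.
\end{dfn}

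This relation is transitive, because $D$ is open and trajectories depend continuously on the initial measure. The next two lemmas concentrate the mass and move the resulting clusters. This is a usual scheme in approximate controllability (cf.~\cite{DMR}).

\begin{lmm}\label{lmm:collapse}
Let $m$ have compact support, let $\nu$ have finite support $Y$, and let $W_2(m,\nu)<\rho$. Then $m$ can be steered inside $\oall_\rho(m)$ to some $\nu'\in\pp(Y)\cap\oall_\rho(m)$.
\end{lmm}

\begin{proof}
Translate the open Voronoi cells of $Y$ by a vector $a$, and intersect them with an open ball containing $Y\cup\supp m$. Call the resulting convex sets $V_y$, $y\in Y$. By Fubini's theorem, their union has full $m$-measure for almost every $a$. Choose such an $a$ so small that $y\in V_y$ for all $y$ and $W_2(m,\nu)+2|a|<\rho$.

Put $S(x)\triangleq y$ on $V_y$. Then $|S(x)-x|\le\dist(x,Y)+2|a|$, so $\|S-\Id\|_{L^2(m)}<\rho$. The field
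\[
v(x)\triangleq\sum_{y\in Y}\dist(x,\rd\setminus V_y)\,(y-x)
\]
is Lipschitz. Under its flow each $x\in V_y$ moves along the segment $[x,y]$ and converges to $y$. Take $\nu'\triangleq S\sharp m$.
\end{proof}

\begin{lmm}\label{lmm:move}
Let $d\ge2$, and let $x(\cdot):[0,1]\to(\rd)^N$ be a continuous path such that the points $x_i(0)$ are distinct. If all measures $\mu_{w,x(t)}$ lie in an open set $D$, then $\mu_{w,x(0)}$ can be steered to $\mu_{w,x(1)}$ inside $D$.
\end{lmm}

\begin{proof}
The configurations with two equal points form a finite union of subspaces of codimension $d\ge2$. So the path can be approximated uniformly by a polygonal path from $x(0)$ that avoids them. Subdivide this path so finely that, on each edge, the $N$ segments traced by the points are disjoint. Each edge is then realized by a smooth compactly supported field that equals, on each segment, the displacement along that segment.
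\end{proof}

Next we turn programs into a feedback. We charge a fixed cost for each control in a program, as in optimal switching~\cite{CE}. This lets a sampled trajectory follow an optimal program exactly.

\begin{lmm}\label{lmm:step}
Let $D$ and $O$ be bounded open subsets of $\pp_2(\rd)$, and let $K\subset D$, $\eta>0$, $n\ge1$. Suppose that every $m\in K$ has a program $P$ of length $q\le n$ with
\[
\dist(m^P_t,D^c)\ge\eta\quad\text{for all }t,\qquad\dist(m^P_q,O^c)\ge\eta.
\]
Then there are a set $G$ with $K\subset G\subset D$, a bounded function $V:G\to[0,\infty)$ and a map $k:G\setminus O\to U$ with the following property. If $m\in G\setminus O$ and the control $k(m)$ is held for a time $h\le1$, then the resulting measure $m_h$ lies in $G$, and
\[
V(m_h)\le V(m)-h.
\]
\end{lmm}

\begin{proof}
For $E\in\{D,O\}$ put $\chi_E(m)\triangleq\max\{0,1-\dist(m,E^c)/\eta\}$. Define
\[
J(m,P)\triangleq\sum_{i=1}^q\big(1+\|u_i\|\big)+(2n+1)\Big(\max_t\chi_D(m^P_t)+\chi_O(m^P_q)\Big).
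\]
We have $J\ge q$, and $J(m,\cdot)$ is lower semicontinuous on each compact set $U^q$. So $V_0(m)\triangleq\min_PJ(m,P)$ is attained. The set $G\triangleq\{V_0\le2n\}$ satisfies $K\subset G\subset D$.

Let $m\in G\setminus O$, and let $P=(u_1,\dots,u_q)$ be optimal for $m$. The empty program costs at least $2n+1$, so $1\le q\le2n$. Since $D$ is bounded, $W_2(m^P_1,m)\le C\|u_1\|$. Deleting $u_1$ therefore displaces the remaining trajectory by at most $Ce^{2n}\|u_1\|$. It saves at least $1$ in the first term of $J$ and adds at most $C'\|u_1\|$ to the second, with $C'$ independent of $m$. By optimality, $\|u_1\|\ge1/C'$.

Put $k(m)\triangleq u_1$. From $m_h$, the program $((1-h)u_1,u_2,\dots,u_q)$ traces the rest of the same curve. Hence $V_0(m_h)\le V_0(m)-h\|u_1\|$, and we take $V\triangleq C'V_0$.
\end{proof}

Call a set of finitely supported measures \emph{weight-open} if, together with each $\nu$, it contains all elements of $\pp(\supp\nu)$ that are close enough to $\nu$. Put $R_j\triangleq4^{-j}$. As in~\cite{CLSS,Volkov}, we obtain a global feedback by patching together a sequence of feedbacks.

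\begin{prp}\label{prp:syn}
Let $\hm$ have compact support and not be a Dirac mass. For all large $j$, let $\rho_j\in(0,R_j]$, and let $\cA_j\subset\pp(\supp\hm)\cap\oall_{R_j}(\hm)$ be weight-open. Suppose that every compactly supported $m\in\ball_{\rho_j}(\hm)$ can be steered inside $\oall_{R_j}(\hm)$ to an element of $\cA_j$.

Let $\cA_j'$ be obtained by translating the measures of $\cA_j$ by a fixed vector of length $3R_j$. Then, for large $j_0$, some feedback for~\eqref{eq:univ} s-stabilizes $\hm$ modulo the compact set
\[
\cA\triangleq\{\delta_0,\hm\}\cup\bigcup_{j\ge j_0}\overline{\cA_j'},
\]
with $M(R)\le5R_j$ whenever $j\ge j_0$ and $R\le\rho_j$. Both properties in Definition~\ref{dfn:stab} hold for all partitions with steps at most $1$.
\end{prp}

\begin{proof}
\emph{Step 1: neighborhoods of $\cA$.}
Take $j_0$ with $W(\delta_0)\ge8R_{j_0}$. The set $\cA^\circ\triangleq\{\delta_0\}\cup\bigcup_{j\ge j_0}\cA'_j$ is weight-open, and
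\begin{equation}\label{eq:shell}
2R_j<W<4R_j\quad\text{on }\cA_j'.
\end{equation}
So $\cA$ is the closure of $\cA^\circ$. It lies in $\pp(Q)$ for some closed Euclidean ball $Q$, and is therefore compact. For $l\ge j_0$ put
\[
D_l\triangleq\oall_{5R_l}(\hm)\cup\{m:\dist(m,\cA^\circ)<R_l\}.
\]
These sets decrease with $l$, and $D_l$ lies within $5R_l$ of $\cA$. By~\eqref{eq:shell}, $W$ takes no value in $(4R_l,8R_l)$ on $\cA^\circ$. Hence $D_l$ does not meet the sphere $\{W=5R_l\}$.

For each $\nu\in\cA^\circ$ choose $r_l(\nu)\in(0,R_l/3)$ such that
\[
\pp(\supp\nu)\cap\ball_{3r_l(\nu)}(\nu)\subset\cA^\circ.
\]

\emph{Step 2: transitions.}
Starting from $F_{j_0}\triangleq\{\delta_0\}$, we construct finite sets $F_l\subset\cA^\circ$. Put
\[
K_l\triangleq\ball_{\rho_l}(\hm)\cup\bigcup_{\nu\in F_l}\ball_{r_l(\nu)}(\nu),\qquad
O_l\triangleq\bigcup_{\nu\in F_l}\oall_{r_l(\nu)}(\nu).
\]
Given $F_l$, we choose $F_{l+1}$ so that Lemma~\ref{lmm:step} applies to $K_l$, $D_l$ and $O_{l+1}$.

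Every $m\in K_l\cap\pp(Q)$ can be steered inside $D_l$ to some $\nu_m\in\cA^\circ$. For $m\in\ball_{\rho_l}(\hm)$, use the hypothesis and then a constant field. For $m\in\ball_{r_l(\nu)}(\nu)$, use Lemma~\ref{lmm:collapse} with $\rho=2r_l(\nu)$.

So some program takes $m$ into $\oall_{r_{l+1}(\nu_m)}(\nu_m)$ without leaving $D_l$. It does the same, with a positive margin, for all initial measures in an open neighborhood of $m$. Finitely many of these neighborhoods cover the compact set $K_l\cap\pp(Q)$. Let $\mathcal N$ be their union, and let $F_{l+1}$ consist of the corresponding measures $\nu_m$.

It remains to bring all of $K_l$ into $\mathcal N$. Let $\pi_Q$ be the nearest-point projection onto $Q$. The flow of $\pi_Q-\Id$ is $e^{-t}\Id+(1-e^{-t})\pi_Q$. This map is $1$-Lipschitz and fixes the points of $Q$, so it maps each of the balls that form $K_l$ into itself. Under this flow, $m$ converges to $\pi_Q\sharp m\in K_l\cap\pp(Q)$ uniformly in $m\in K_l$. Thus one program takes $K_l$ into $\mathcal N$ without leaving $K_l$.

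As $\dist(K_l,D_l^c)>0$, Lemma~\ref{lmm:step} applies. It gives $G_l$, $V_l$ and $k_l$. Since $O_{l+1}\subset K_{l+1}\subset G_{l+1}$, the map $k_l$ is defined on $G_l\setminus G_{l+1}$.

\emph{Step 3: the feedback.}
The \emph{level} of $m$ is $\sup\{l:m\in G_l\}$, with $\sup\emptyset=-\infty$. Put
\[
k(m)\triangleq
\begin{cases}
-\Id&\text{if the level is }-\infty,\\
k_l(m)&\text{if the level is a finite number }l,\\
0&\text{if the level is }+\infty.
\end{cases}
\]
Take $m_*\in\ball_R(\hm)$ and a partition with steps at most $1$. A step that begins at a finite level $l$ stays in $G_l$. So the level at the nodes never decreases.

The steps begun at level $l$ have total length at most $\sup V_l$. During the steps begun at level $-\infty$, we have $W_2(m_t,\delta_0)=e^{-t}W_2(m_*,\delta_0)$. As $G_{j_0}$ contains a ball around $\delta_0$, their total length is bounded in terms of $R$. Consequently, after a time that depends only on $l$ and $R$, the trajectory stays in $\bigcup_{i\ge l}G_i\subset D_l$. This proves uniform attraction to $\cA$.

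The whole trajectory lies in $D_{j_0}\cup\ball_{R+W(\delta_0)}(\delta_0)$, so the overshoot is finite. If $R\le\rho_j$, then $m_*\in G_j$, and the trajectory stays in $D_j$ from the start. Being continuous, it cannot cross the sphere $\{W=5R_j\}$.
\end{proof}

As a first application, we show that Theorem~\ref{thm:dim} is sharp.

\begin{thm}\label{thm:atoms}
Let $d\ge1$ and let $\supp\hm$ consist of $n$ points. Then some feedback for~\eqref{eq:univ} s-stabilizes $\hm$ modulo a compact set of Hausdorff dimension $2(n-1)$, with $M(R)\le60R$ for small $R$.
\end{thm}

\begin{proof}
If $\hm=\delta_y$, use the constant control $u(x)=(y-x)/(1+|y|)$.

If $n\ge2$, put $\rho_j\triangleq R_j/3$ and $\cA_j\triangleq\pp(\supp\hm)\cap\oall_{R_j}(\hm)$. Lemma~\ref{lmm:collapse} with $\nu=\hm$ and $\rho=2\rho_j$ verifies the hypothesis of Proposition~\ref{prp:syn}. For $\rho_{j+1}<R\le\rho_j$ we get $M(R)\le5R_j\le60R$.

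By~\eqref{eq:tv}, each $\overline{\cA'_j}$ lies in a $\frac12$-H\"older image of an $(n-1)$-dimensional simplex. Hence $\dim_H\cA\le2(n-1)$. Theorem~\ref{thm:dim} gives the reverse inequality.
\end{proof}

\section{Merging of atoms}\label{sec:merge}

We use the sunflower theorem of Alweiss, Lovett, Wu and Zhang~\cite{ALWZ} in the form proved by Bell, Chueluecha and Warnke.

\begin{prp}[{\cite[Theorem~1]{BCW}}]\label{prp:sun}
There is $C_*\ge4$ such that, for all integers $p,L\ge2$, every family of at least $(C_*p\log L)^L$ distinct $L$-element sets contains $p$ sets whose pairwise intersections are all equal.
\end{prp}

Erd\H{o}s and S\'ark\"ozy~\cite{ES} used sunflowers to find disjoint sets with equal sums. Jin~\cite[Section~3]{Jin} combined their argument with Proposition~\ref{prp:sun} to partition a sequence of integers into small blocks with few distinct sums. The next lemma is a variant of these results, in which larger blocks are traded for fewer sums.

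\begin{lmm}\label{lmm:blocks}
Let $L\ge2$ and $s\ge1$ be integers, and let $a_1,\dots,a_N$ be nonnegative integers with sum at most $2^L$. Let
\[
b\ge12C_*N^{1/s}L\log L.
\]
Then $\{1,\dots,N\}$ can be partitioned into at most $1+4N/b$ blocks $I$, each of cardinality at most $b$, so that the sums $\sum_{i\in I}a_i$ take at most $s$ distinct values.
\end{lmm}

\begin{proof}
Let $p\ge2$, and consider a set of $n\ge3C_*pL\log L$ indices. It has at least $(n/L)^L$ subsets of cardinality $L$, and their sums take at most $2^L+1\le3^L$ values. So at least $(C_*p\log L)^L$ of these subsets have the same sum. Apply Proposition~\ref{prp:sun} and remove the common intersection. We obtain $p$ disjoint nonempty sets with equal cardinalities and equal sums.

Put one of these sets into each of $p$ bins, and repeat with the unused indices as long as at least $3C_*pL\log L$ of them remain. At the end the bins have equal cardinalities and equal sums. Call this procedure a round.

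When $n>b$ indices are left, perform a round with $p=\lceil n/b\rceil\le2n/b$. Its bins are blocks of cardinality at most $b$ with a common sum. The number of indices still unused is less than
\[
\frac{6C_*nL\log L}b\le\frac n{2N^{1/s}}.
\]
Since $N^{1/s}\le b$, at most $b$ indices are left after at most $s-1$ rounds. If there are any, they form the last block. Each round at least halves $n$, so there are at most $1+4N/b$ blocks.
\end{proof}

The atoms of one block may be scattered all over $\Omega$. We now show that they can be brought together while the measure stays close to $\hm$.

Let $\hm$ be regular. For a signed measure $\xi$ with zero total mass and bounded density on $\Omega$, put
\[
\|\xi\|_{-1}\triangleq\sup\Big\{\int\varphi\,d\xi\ :\ \varphi\in C^1(\rd),\ \int|\nabla\varphi|^2\,d\hm\le1\Big\}.
\]
This norm comes from an inner product. By Peyre's inequality~\cite[Theorem~1]{Peyre}, every probability measure $\tilde\mu$ with bounded density on $\Omega$ satisfies
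\begin{equation}\label{eq:peyre}
W(\tilde\mu)\le2\|\tilde\mu-\hm\|_{-1}.
\end{equation}

\begin{lmm}\label{lmm:path}
Let $d\ge2$, let $\hm$ be regular, and let $0<\alpha<1$. For every probability vector $w$ and all $x,x'\in\Omega^N$, there is a continuous path $x(\cdot)$ from $x$ to $x'$ along which
\[
W(\mu_{w,x(t)})\le W(\mu_{w,x})+W(\mu_{w,x'})+C\cE(w)^\alpha.
\]
The constant $C$ depends only on $\hm$ and $\alpha$.
\end{lmm}

\begin{proof}
Define $r$ by $\frac1r=\frac12-\frac\alpha d$. The Sobolev--Poincar\'e inequality on $\Omega$ gives
\[
\Big\|\varphi-\int\varphi\,d\hm\Big\|_{L^r(\hm)}\le C\|\nabla\varphi\|_{L^2(\hm)}.
\]
By H\"older's inequality, any two measures $0\le\nu,\nu'\le\hm$ of the same mass $a$ satisfy
\begin{equation}\label{eq:sob}
\|\nu'-\nu\|_{-1}\le Ca^{1/2+\alpha/d}.
\end{equation}

Let $\hm=\sum\nu_i=\sum\nu_i'$ be the decompositions~\eqref{eq:dec} for $x$ and $x'$. Put $\xi_i\triangleq\nu_i'-\nu_i$, so that $\sum\xi_i=0$. We order the $\xi_i$ by the classical greedy rule for rearranging vectors in a Hilbert space (see~\cite{KK}). If the vectors chosen so far have sum $\xi$, the others have sum $-\xi$. So one of the others has a nonpositive inner product with $\xi$, and we choose it next. After renumbering, \eqref{eq:sob} and Jensen's inequality give, for every $i$,
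\begin{equation}\label{eq:greedy}
\Big\|\sum_{l<i}\xi_l\Big\|_{-1}^2\le\sum_l\|\xi_l\|_{-1}^2\le C\sum_lw_l^{1+2\alpha/d}\le C\cE(w)^{2\alpha}.
\end{equation}

Move the atoms one at a time, in this order, along the segments $[x_i,x_i']$. Suppose that the $i$th atom is at $z\in\Omega$, and let $\mu$ be the current measure. Since $\Omega$ is convex and the density is bounded below, there is a measure $0\le\nu^z\le\hm$ of mass $w_i$ supported within $Cw_i^{1/d}$ of $z$. Consider the probability measure
\[
\tilde\mu\triangleq\sum_{l<i}\nu'_l+\nu^z+\sum_{l>i}\nu_l=\hm+\sum_{l<i}\xi_l+(\nu^z-\nu_i).
\]
By \eqref{eq:peyre}--\eqref{eq:greedy}, $W(\tilde\mu)\le C\cE(w)^\alpha$. Sending each summand of $\tilde\mu$ to its atom, we get
\[
W_2^2(\mu,\tilde\mu)\le W(\mu_{w,x})^2+W(\mu_{w,x'})^2+Cw_i^{1+2/d}.
\]
The last term is at most $C\cE(w)^{2\alpha}$, because $\cE(w)\le1$. The triangle inequality completes the proof.
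\end{proof}

\section{Stabilization with the optimal entropy exponent}\label{sec:upper}

In this section $d\ge2$, the target $\hm$ is regular, and $0<\gamma<1$. For large $j$ put
\[
\rho\triangleq R_j^{1/\gamma},\qquad N\triangleq\lceil\rho^{-d}\rceil,\qquad b\triangleq N^{1-\gamma}/j,\qquad s\triangleq\lceil\log j\rceil,
\]
\[
L\triangleq\lfloor bN^{-2/s}\rfloor,\qquad n\triangleq\lfloor1+4N/b\rfloor,\qquad\eta\triangleq2^{-L/(4d)}.
\]
We attach the index $j$ to these quantities when needed. Since $\log N$ is of order $j$, as $j\to\infty$ we have
\begin{equation}\label{eq:par}
n=N^{\gamma+o(1)},\qquad L=N^{1-\gamma+o(1)},\qquad b^{1/d}\rho=o(R_j).
\end{equation}
Also $\log L=o(N^{1/s})$. So, for large $j$, the condition on $b$ in Lemma~\ref{lmm:blocks} holds for any sequence of at most $N$ integers.

Let $\cS_j$ be the set of measures $\Lambda(p)$, where $p$ is a nonincreasing probability vector of length at most $n$ with at most $s$ distinct entries. Put
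\[
\cA_j\triangleq\big\{\nu\in\pp(\Omega)\cap\oall_{R_j}(\hm)\ :\ |\supp\nu|\le n,\ \dist(\nu,\cS_j)<\eta\big\}.
\]
This set is weight-open.

\begin{lmm}\label{lmm:reach}
For large $j$, every compactly supported $m\in\ball_{\rho_j}(\hm)$ can be steered inside $\oall_{R_j}(\hm)$ to an element of $\cA_j$.
\end{lmm}

\begin{proof}
By Lemma~\ref{lmm:quant}(b), the measure $\Lambda(\frac1N,\dots,\frac1N)$ is within $C\rho$ of $m$. By Lemma~\ref{lmm:collapse}, $m$ can be steered inside $\oall_{C\rho}(\hm)\subset\oall_{R_j}(\hm)$ to a measure $\mu_{w,x}\in\oall_{C\rho}(\hm)$. Here $x$ consists of at most $N$ distinct points of $\Omega$. Lemma~\ref{lmm:quant}(a) gives $\cE(w)\le C\rho$.

Apply Lemma~\ref{lmm:blocks} to $a_i\triangleq\lfloor2^Lw_i\rfloor$. List the blocks $I_1,\dots,I_q$, where $q\le n$, in nonincreasing order of their sums. Put
\[
p_l\triangleq\sum_{i\in I_l}w_i,\qquad p'_l\triangleq\sum_{i\in I_l}a_i\Big/\sum_ia_i.
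\]
Then $\Lambda(p')\in\cS_j$ and $\|p-p'\|_1\le2N2^{-L}$. Since $\log N=o(L)$, Lemma~\ref{lmm:quant}(c) gives $\dist(\Lambda(p),\cS_j)<\eta$.

Each block has at most $b$ elements, so H\"older's inequality gives $\cE(p)\le b^{1/d}\cE(w)$. By Lemma~\ref{lmm:quant}(b) and~\eqref{eq:par},
\[
W(\Lambda(p))\le Cb^{1/d}\rho=o(R_j).
\]
Thus $\Lambda(p)\in\cA_j$.

Finally, $\Lambda(p)=\mu_{w,x'}$, where $x'_i\triangleq\Gamma(p_1+\dots+p_l)$ for $i\in I_l$. Fix $\alpha\in(\gamma,1)$. Lemma~\ref{lmm:path} joins $x$ to $x'$ by a path along which
\[
W\le C\rho+Cb^{1/d}\rho+C\rho^\alpha=o(R_j).
\]
It remains to apply Lemma~\ref{lmm:move}.
\end{proof}

\begin{lmm}\label{lmm:entropy}
Let $j_0$ be large. For every $\beta>\frac1{1-\gamma}$ there is $C_\beta$ such that $H_\eps(\cA_j)\le C_\beta\ell^\beta$ for all small $\eps$ and all $j\ge j_0$ with $4R_j>\eps$.
\end{lmm}

\begin{proof}
The condition $4R_j>\eps$ gives $j\le C\ell$. Hence $\log n\le C\ell$ and $s\le C\log\ell$.

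\textbf{Case 1:} $\eps\ge2\eta$. Then $H_\eps(\cA_j)\le H_{\eps/2}(\cS_j)$. A vector $p$ in the definition of $\cS_j$ consists of at most $s$ constant runs. There are at most $(n+1)^s$ choices for their lengths. By Lemma~\ref{lmm:quant}(c), it suffices to specify their values with accuracy $c\eps^{2d}/n$. Therefore
\[
H_\eps(\cA_j)\le Cs(\ell+\log n)\le C\ell\log\ell.
\]

\textbf{Case 2:} $\eps<2\eta$. Then $L\le C\ell$. By~\eqref{eq:par}, $n=L^{\gamma/(1-\gamma)+o(1)}$. As $\beta-1>\gamma/(1-\gamma)$, this gives $n\le C_\beta\ell^{\beta-1}$.

Every element of $\cA_j$ is supported on at most $n$ points of $\Omega$. By~\eqref{eq:tv}, it suffices to specify the points with accuracy $\eps/2$ and the weights with accuracy $c\eps^2/n$. Therefore
\[
H_\eps(\cA_j)\le Cn(\ell+\log n)\le C_\beta\ell^\beta.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
Let $d\ge2$, let $\hm$ be regular, and let $0<\gamma<1$. Then some feedback for~\eqref{eq:univ} s-stabilizes $\hm$ modulo a compact set $\cA$, with $M(R)\le20R^\gamma$ for small $R$ and
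\[
H_\eps(\cA)=\Big(\log\frac1\eps\Big)^{\frac1{1-\gamma}+o(1)}\qquad\text{as }\eps\to0.
\]
No system satisfying Assumption~\ref{ass} achieves a smaller exponent with overshoot $O(R^\gamma)$.
\end{thm}

\begin{proof}
By Lemma~\ref{lmm:reach}, Proposition~\ref{prp:syn} applies and gives a feedback and a compact set $\cA$. For $\rho_{j+1}<R\le\rho_j$ we have
\[
M(R)\le5R_j=20\rho_{j+1}^\gamma\le20R^\gamma.
\]

By~\eqref{eq:shell}, the ball $\ball_\eps(\hm)$ covers all sets $\overline{\cA'_j}$ with $4R_j\le\eps$. There are at most $C\ell$ other indices $j$. Neither translation nor closure changes the entropy. So Lemma~\ref{lmm:entropy} gives
\[
H_\eps(\cA)\le\log(C\ell)+C_\beta\ell^\beta\qquad\text{for every }\beta>\frac1{1-\gamma}.
\]
Theorem~\ref{thm:lower} supplies the matching lower bound and the last assertion.
\end{proof}

\begin{rmk}
We have not determined the factor $\ell^{o(1)}$ in Theorem~\ref{thm:upper}. For regular targets, we also leave open the optimal power of $1/\eps$ when $\gamma=1$, when $d=1$, and when the feedback is continuous and $d\ge2$.
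\end{rmk}

\end{document}
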